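# Stacked interventions reach equitable outcomes without a correct model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk scores prompt interventions whose effects are usually unknown. Liley (2021) proposed to 'stack' them: each new score is added to its predecessors, and agents act on all of them in turn. Risk then moves towards an acceptable level, provided the scores are correct, at least in direction, at every covariate value. No fitting method can ensure this in a general population.

We remove that requirement. We first show that the usual model-free standard of accuracy is not enough. Exactly multicalibrated scores, acted on almost perfectly, can make every patient's risk oscillate forever. We then give a fitting rule under which stacking succeeds in every population, for any family of subgroups of VC dimension $d$.

Suppose that interventions act in the right direction, have a minimum proportional effect, and overshoot by less than a factor of two. Then $O(\log(1/\epsilon))$ scores and $\tilde O(d/\epsilon^3)$ observations bring every subgroup's prevalence-weighted deviation from the acceptable risk below $\epsilon$. Every score is multicalibrated and no holdout set is needed. The number of scores is optimal in order, and the exponent of $\epsilon$ is already necessary to fit one multicalibrated score. We also bound the total amount of intervention, and extend the result to general link functions and to drift.

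## 1 Introduction

A risk score estimates the probability of an outcome $Y\in\{0,1\}$ from covariates $X$. Once doctors act on it, it changes the outcomes to which its successor will be fitted. Replacing the score by a refitted one can then withdraw care from the patients who benefited most.

Liley (2021) proposed to keep the old scores. Agents act on $\rho_0$, then on an estimate $\rho_1$ of the risk that remains, and so on. Their actions are unknown but 'well-intentioned': they lower risk when a score exceeds an equivocal value $\rho_{eq}$, and let it rise when the score is below. The scheme has two aims. Risks should end near $\rho_{eq}$, and every score should be an honest statement of risk. The second aim matters because a planner free to lie could equalise group rates by driving a random share of patients to risk one and the rest to risk zero.

Existing guarantees assume that risk can be estimated at each $x$. With many covariates and no correct model, this is out of reach. What can be attained is calibration within each member of a large family $\mathcal H$ of overlapping subgroups. Such a score is on the wrong side of $\rho_{eq}$ for many individuals, and acting on it moves them further away. If responses vary between patients, these errors can accumulate where $\mathcal H$ does not detect them and reappear later.

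We ask whether honest scores, fitted to finite data from an arbitrary population, can nonetheless bring all subgroups to $\rho_{eq}$. They can, if fitted according to two principles:

1. Each score should depart from $\rho_{eq}$ by little in mean absolute value.
2. Each score should be accurate on a slightly larger class of tests than its successor.

Section 2 reviews earlier work and section 3 gives the algorithm. Section 4 contains the counterexample, the main theorem and lower bounds. Section 5 treats link functions and drift, and section 6 gives examples. Proofs are in the supplement.

## 2 Related work

The bias caused by refitting a score that is in use was described by Lenert et al. (2019) and Liley et al. (2021). Haidar-Wehbe et al. (2022) avoid it by withholding scores from some patients.

The closest work is Liley (2021), whose protocol we keep. Its Theorems 1–3 and 5 assume oracle scores. Its Theorem 4 allows estimation error, but requires the mean fitted score to be on the correct side of $\rho_{eq}$ at each $x$, and concerns the expected movement in one epoch. We assume nothing about the accuracy of a learner or the form of the risk function. In exchange we measure equity on subgroups, and we limit overshoot, which Liley does not.

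In performative prediction (Perdomo et al., 2020), Kim and Perdomo (2023) optimise outcomes over a finite set of decisions, using data in which decisions were randomised. Perdomo (2025) constructs scores that are multicalibrated on the outcomes they induce, and shows that these can lead to poor equilibria. Neither gives a way to reach prescribed outcomes by issuing calibrated scores.

Multicalibration is due to Hébert-Johnson et al. (2018), and we use the stronger 'swap' form of Gopalan et al. (2023). Collina et al. (2026) show that one multicalibrated score costs $\tilde\Theta(\epsilon^{-3})$ observations. Noarov and Roth (2026) attain this with a deterministic score. These results concern a fixed distribution.

Our proofs borrow several ideas:

- Nested classes of tests are familiar from regularity lemmas (Trevisan et al., 2009; Dwork and Tankala, 2025).
- We bound their complexity by the method of Golowich et al. (2018) for deep networks.
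- The fitting step adapts defensive forecasting (Vovk et al., 2005; Foster and Hart, 2021), in a multi-objective form (Lee et al., 2022).
- It also uses chained exponential weights (Cesa-Bianchi et al., 2017) and an online-to-batch conversion as in Collina et al. (2026).

The new step is to bound the size of a calibrated score by clipped tests, and to show that this bound contracts under unknown interventions.

## 3 Setup

### 3.1 Timing

A patient has pre-intervention covariates $X\in\mathbb R^p$, with arbitrary distribution. The value $\rho_{eq}\in(0,1)$ is known.

A score $\rho_e$ takes finitely many values in $[0,1]$. It may be randomised, in which case it is drawn from a distribution depending on $X$, independently of everything else. After agents have acted on $\rho_0,\dots,\rho_{e-1}$, the patient's risk is

$$P_e=p_e(X,\rho_0,\dots,\rho_{e-1}),$$

where $p_e$ is an unknown measurable function. The outcome is $Y_e\sim\mathrm{Bernoulli}(P_e)$. In Liley's notation, $P_e=\mathbb E_g\{f(G_e(X))\}$. Our form allows latent covariates, random interventions and agents with memory. We write

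$$R_e=Y_e-\rho_{eq},\qquad S_e=\rho_e-\rho_{eq}.$$

In epoch $e$ we observe $n$ fresh independent copies of $(X,Y_e)$, fit $\rho_e$ and append it to the stack. Scores are never revised or withheld. Unless otherwise stated, expectations refer to a new patient, with the fitted rules held fixed.

### 3.2 Preliminaries and algorithm

Let $\mathcal H$ be a countable class of subgroup indicators, containing the constant $1$, with VC dimension at most $d$, where $d\ge1$. The *inequity* in epoch $e$ and the *multicalibration error* of $\rho_e$ are

$$I_e=\sup_{h\in\mathcal H}\big|\mathbb E\{h(X)R_e\}\big|,\qquad
\mathrm{MC}_e=\sum_s\sup_{h\in\mathcal H}\big|\mathbb E\{h(X)(R_e-s);\,S_e=s\}\big|.$$

A subgroup of prevalence $w$ thus has event rate within $I_e/w$ of $\rho_{eq}$.

Write $[t]_c=\max\{-c,\min(c,t)\}$ for $t$ clipped at level $c$. Define classes of tests by

$$\mathcal F_0=\mathrm{conv}(\mathcal H\cup-\mathcal H),\qquad
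\mathcal F_{j+1}=\mathrm{conv}\{[F]_c:F\in\mathcal F_j,\ c>0\}.$$

These are convex, symmetric and increasing in $j$, and their members take values in $[-1,1]$.

For a pair $(X,Y)$ with $R=Y-\rho_{eq}$, and $\tau\geq0$, let $M(\mathcal F,\tau)$ be the least $M\ge0$ such that

$$\mathbb E\{R\,[F(X)]_c\}\le\tau+cM\qquad\text{for all }F\in\mathcal F,\ c>0.\tag{1}$$

Always $M(\mathcal F,\tau)\le1$. The following result says that an honest score need be no larger than this on average. Throughout, $C$ denotes an absolute constant whose value may vary.

**Proposition 1.** *Let $T\ge1$, $j\le T$, $\tau\in[0,1]$ and $\zeta,\delta'\in(0,1)$. Given*

$$n\ge C(d+T)\zeta^{-3}\log^2\{2dT/(\zeta\delta')\}$$

*independent copies of any $(X,Y)$, one can fit a score $\rho_{eq}+S$ such that, with probability at least $1-\delta'$:*

- *(i) $\mathbb E\{(R-S)F(X)\}\le\tau+\zeta$ for all $F\in\mathcal F_j$;*
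- *(ii) $\mathbb E|S|\le M(\mathcal F_j,\tau)+\zeta$;*
- *(iii) $\sum_{s\ne0}\sup_{h\in\mathcal H}|\mathbb E\{h(X)(R-s);\,S=s\}|\le\zeta$.*

*If the distribution of $X$ has no atoms, the score can be taken to be deterministic.*

> **Algorithm 1** (horizon $T$, accuracy $\epsilon\in(0,1)$, failure probability $\delta\in(0,1)$).
>
> Set $\zeta=\epsilon/(6T)$, $\delta'=\delta/T$ and $\tau_e=\epsilon/2+e\zeta$. For $e=0,\dots,T-1$:
>
> 1. Observe $n$ patients under the current stack.
> 2. Fit $\rho_e$ by Proposition 1, with $j=T-e$ and $\tau=\tau_e$.
> 3. Append $\rho_e$ to the stack.

We always run it with

$$n\ge C\,\frac{(d+T)\,T^3}{\epsilon^3}\log^2\frac{2dT}{\epsilon\delta}.\tag{2}$$

The algorithm uses no information about the interventions.

## 4 Convergence to equitable outcome

Fix $\gamma\in(0,1]$. Put $\underline\rho=\min(\rho_{eq},1-\rho_{eq})$ and $\kappa=\gamma\underline\rho$.

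**Assumption 1 (Right direction, limited overshoot).** $P_e-P_{e+1}=a_eS_e$, where $0\le a_e\le2-\gamma$.

The response $a_e$ may depend arbitrarily on the patient, the epoch and all scores so far. Some upper limit is needed, since with $a_e\equiv2$ even an oracle stack reflects risk about $\rho_{eq}$ forever.

**Assumption 2 (Proportional effect).** $a_e\ge\gamma P_e$ when $S_e>0$, and $a_e\ge\gamma(1-P_e)$ when $S_e<0$.

This allows the effect to vanish for a patient with no risk left to remove. It covers relative risk reductions, and additive changes truncated to $[0,1]$. Section 5.1 replaces it by an assumption on a link scale.

### 4.1 Failure of ordinary multicalibration

By the *population tree* we mean the regression tree fitted to the exact law of $(X,Y_e)$, grown until no split on one covariate reduces squared error.

**Theorem 1.** *Let $\theta\in(0,1)$ and $\rho_{eq}=1/2$. There is a population with finitely many binary covariates, satisfying Assumptions 1 and 2 with $\gamma=1-\theta$, with the following property. Let $\mathcal H$ consist of the whole population and the subgroups defined by one covariate, and let every score be the population tree. Then:*

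- *(a) $\mathrm{MC}_e=0$ and $1-\theta\le a_e\le1$ for all $e$;*
- *(b) $I_e$ equals the same positive constant for all $e$;*
- *(c) every patient's risk is periodic in $e$, and is above $2/3$ and below $1/3$ in each period.*

Unlimited data and nearly perfect agents therefore do not make stacking safe. It matters which multicalibrated score is chosen.

### 4.2 Convergence in an arbitrary population

Let $\mathrm{OPT}$ be the infimum of $\mathbb E|P_0-p^*(X)|$ over all risk functions $p^*$ satisfying

$$|\mathbb E\{(p^*(X)-\rho_{eq})F(X)\}|\le\epsilon/2\qquad\text{for all }F\in\mathcal F_{T+1}.$$

This is the least change with which a planner who knew and controlled every risk could pass these tests. In particular, $\mathrm{OPT}\le\mathbb E|P_0-\rho_{eq}|$.

**Theorem 2.** *Suppose Assumption 1 holds and the scores follow Algorithm 1. With probability at least $1-\delta$, all of the following hold.*

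*(a) (Honesty.) $\mathrm{MC}_e\le\epsilon$ for all $e<T$.*

*(b) (Equity.) If Assumption 2 holds, then for all $e\le T$,*

$$I_e\le\epsilon+(1-\kappa)^e.$$

*(c) (Economy.) If $a_e\le\bar a$ always, where $\bar a\in[1,2)$, then*

$$\sum_{e<T}\mathbb E|P_{e+1}-P_e|\le\frac{\bar a}{2-\bar a}\,(\mathrm{OPT}+\epsilon).$$

Taking $T=\lceil\kappa^{-1}\log(1/\epsilon)\rceil$ gives $I_T\le2\epsilon$. The total sample size is $\tilde O(d/\epsilon^3)$ for fixed $\kappa$, and is polynomial in $1/\kappa$.

Part (c) excludes the oscillation of Theorem 1. When agents do not overshoot, the changes in risk summed over all epochs exceed the planner's single change by at most $\epsilon$.

### 4.3 Optimality

**Theorem 3.** *Let $\gamma\le1/4$, $\rho_{eq}\le1/2$ and $\epsilon\in(0,1)$. There is a population satisfying Assumptions 1 and 2 in which every stack with $\mathrm{MC}_k\le\epsilon$ for all $k<e$ has*

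$$I_e\ge\rho_{eq}(1-2\kappa)^e-\epsilon.$$

Hence order $\kappa^{-1}\log(1/\epsilon)$ honest scores are necessary as $\epsilon\to0$, even with unlimited data.

The exponent of $\epsilon$ in (2) is also necessary. For each small $\epsilon$, Collina et al. (2026) construct $\mathrm{polylog}(1/\epsilon)$ binary subgroups with the following property. Any learner, randomised or not, needs $\tilde\Omega(\epsilon^{-3})$ observations in the worst case to reach multicalibration error $\epsilon$ with probability $2/3$. Their error takes the supremum over $h$ outside the sum, so it is at most ours. Their bound therefore applies to $\rho_0$ alone.

## 5 Robustness

### 5.1 Robustness to the scale of intervention effects

Liley measures effects through a link function. A patient driven close to risk zero or one may then take many epochs to move back, so Assumption 2 can fail.

**Assumption 3 (Effect on a link scale).** Risks lie in $(0,1)$. For some strictly increasing $q:(0,1)\to\mathbb R$ with $\mathbb E|q(P_0)|<\infty$, and some finite $L$,

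$$q(P_e)-q(P_{e+1})=b_eS_e,\qquad\gamma\le b_e\le L.$$

The lower bound is Liley's condition that interventions be well-intentioned at level $(q,\gamma)$. For the logit link, Assumption 3 implies Assumption 1 whenever $L\le8-4\gamma$.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold and the scores follow Algorithm 1. There are $K,\beta>0$, depending only on $\gamma$, $L$, $\rho_{eq}$, $q$ and $\mathbb E|q(P_0)|$, such that with probability at least $1-\delta$, conclusions (a) and (c) of Theorem 2 hold and*

$$I_e\le K\{\epsilon+(e+1)^{-\beta}\}\qquad\text{for all }e\le T.$$

The same algorithm thus reaches equity with polynomially many scores and observations, without knowing the link.

### 5.2 Robustness to drift

Now let the covariate distribution, the risk function and the agents change between epochs. Let $Y_e^+$ be the outcome that a patient of epoch $e$ would have if $\rho_e$ were also acted on.

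**Theorem 5.** *Suppose Assumptions 1 and 2 hold for each step from $Y_e$ to $Y_e^+$. Suppose the law of $(X,Y_{e+1})$ in epoch $e+1$ is within total variation distance $\alpha_e$ of the law of $(X,Y_e^+)$ in epoch $e$. Under Algorithm 1, with probability at least $1-\delta$, every score has $\mathrm{MC}_e\le\epsilon$, and for all $e\le T$,*

$$I_e\le\epsilon+(1-\kappa)^e+2\sum_{k<e}(1-\kappa)^{e-1-k}\alpha_k.$$

A shock is forgotten geometrically. Drift of $\alpha$ per epoch costs at most $2\alpha/\kappa$, however far the population moves from its starting point.

## 6 Applications

Consider a score built from $p$ binary items in a health record, and let $\mathcal H$ contain all subgroups defined by at most $k$ items. Then $d=O(k\log 2p)$. Theorem 2 equalises all these subgroups with a sample size polylogarithmic in $p$, although risk and response may be arbitrary functions on $2^p$ covariate patterns.

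If instead $X$ takes few values and $\mathcal H$ contains all subsets, then $\mathbb E|\mathbb E(Y_e\mid X)-\rho_{eq}|\le2I_e$. This gives a finite-sample form of equity at the level of covariates. If acceptable risk differs between disjoint cohorts, the algorithm can be run in each cohort.

## 7 Discussion

Stacking does not need a correct risk model. For fixed $\kappa$, equalising subgroup outcomes through unknown interventions has the same sample exponent as describing those outcomes with one multicalibrated score.

The result has limits. It is statistical: our fitting procedure enumerates exponentially large nets, and we do not know whether a polynomial-time rule exists. Calibration and equity hold on $\mathcal H$, and are not guaranteed conditionally on a patient's earlier scores. The horizon is fixed in advance, and under drift the stack continues to grow. We do not claim that the joint dependence on $d$ and $\epsilon$, or the exponent in Theorem 4, is optimal.

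# Supplementary Materials

## S1 Proofs

### S1.1 Proposition 1 (fitting one score)

The first lemma shows that each layer of clipping adds only one to the effective dimension.

**Lemma S1.** *Let $\sigma_1,\dots,\sigma_m$ be independent fair signs, or independent standard normals. For any $x_1,\dots,x_m$,*

$$\mathbb E\sup_{F\in\mathcal F_j}\sum_i\sigma_iF(x_i)\le\sqrt{2m\log\{2(m+1)^{d+j}\}}+j.$$

*Proof.* Define $\mathcal G_j$ like $\mathcal F_j$, but with $c\in\{1/m,2/m,\dots,1\}$. Levels above $1$ act like $c=1$, and $|[t]_c-[t']_{c'}|\le|t-t'|+|c-c'|$. Each member of $\mathcal F_j$ is therefore uniformly within $j/m$ of a member of $\mathcal G_j$. This accounts for the term $j$.

For $u>0$, put

$$\Phi_j=\mathbb E\exp\Big\{u\sup_{F\in\mathcal G_j}\sum_i\sigma_iF(x_i)\Big\}.$$

Convex hulls do not change the supremum, so Sauer's lemma gives $\Phi_0\le2(m+1)^de^{u^2m/2}$.

We use the contraction inequality (Ledoux and Talagrand, 1991, equation 4.20). For fair signs, convex increasing $\phi$, bounded $A\subset\mathbb R^m$, and 1-Lipschitz $\varphi_i$ vanishing at zero, it states that

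$$\mathbb E\phi\Big(\sup_{t\in A}\sum_i\sigma_i\varphi_i(t_i)\Big)\le\mathbb E\phi\Big(\sup_{t\in A}\sum_i\sigma_it_i\Big).$$

For clipping it extends to normals by conditioning on the $|\sigma_i|$, since $|\sigma_i|[t]_c=[\,|\sigma_i|t\,]_{|\sigma_i|c}$.

Bound the maximum over the $m$ values of $c$ by a sum of exponentials, and apply contraction to each term. This gives $\Phi_{j+1}\le m\Phi_j$. By Jensen's inequality, the expected supremum over $\mathcal G_j$ is at most $u^{-1}\log\{2(m+1)^{d+j}\}+um/2$. Optimise over $u$. ∎

Set $\xi=\zeta/15$. Let $V$ consist of the endpoints of $[-\rho_{eq},1-\rho_{eq}]$ and the multiples of $\xi$ in that interval. It has at most $2/\xi$ non-zero elements.

**Lemma S2.** *Let $\lambda\in(0,1]$ and $\Gamma:V\to[\lambda-1,1-\lambda]$. There is a random $S\in V$ such that, for every $r\in[-\rho_{eq},1-\rho_{eq}]$,*

$$\mathbb E\{(r-S)\Gamma(S)+\lambda|S|\}\le r[\Gamma(0)]_\lambda+\xi.$$

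*Proof.* If $|\Gamma(0)|\le\lambda$, take $S=0$.

Suppose $\Gamma(0)>\lambda$, and put $G=\Gamma-\lambda$. Then $G(0)>0$ and $|G|\le1$. For $s\ge0$,

$$(r-s)\Gamma(s)+\lambda|s|-r\lambda=(r-s)G(s).$$

If $G(1-\rho_{eq})\ge0$, take $S=1-\rho_{eq}$, which makes this non-positive. Otherwise take the first adjacent grid points $0\le s<s'$ with $G(s)\ge0>G(s')$, and mix them so that $\mathbb EG(S)=0$. Then

$$\mathbb E\{(r-S)G(S)\}=\mathbb E\{(s-S)G(S)\}\le\xi.$$

The case $\Gamma(0)<-\lambda$ is symmetric, with $G=\Gamma+\lambda$ and $s\le0$. ∎

*Proof of Proposition 1.* Write $\mathcal F=\mathcal F_j$. Split the data into two samples of size $m=\lfloor n/2\rfloor$. Put $\ell=\log\{(m+1)/\delta'\}$ and $D=(d+T)\ell$. The hypothesis on $n$ ensures

$$m/\ell\ge C_1D\xi^{-3},\tag{S1}$$

where the absolute constant $C_1$ can be made as large as we wish. We use a fixed number of high-probability events, and (S1) makes their total failure probability at most $\delta'$.

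**Step 1: the first sample.** Let $\hat{\mathbb E}$ denote its empirical mean. Lemma S1, symmetrisation, contraction and McDiarmid's inequality give, with high probability,

$$\sup_{G\in\mathcal F_{j+1}}|(\hat{\mathbb E}-\mathbb E)RG|\le\xi,\qquad
\sup_{F,G\in\mathcal F}\big|(\hat{\mathbb E}-\mathbb E)|F-G|^k\big|\le\xi\quad(k=1,2).\tag{S2}$$

Also, any two members of $\mathcal H$ that agree on this sample differ with probability at most $\xi^2$. This fails with probability at most $2(2m+1)^{2d}2^{-\xi^2m/2}$ (Blumer et al., 1989, applied to symmetric differences).

Let $\hat M\in[0,1]$ be the least non-negative number with $\hat{\mathbb E}\{R[F]_c\}\le\tau+\xi+c\hat M$ for all $F\in\mathcal F$ and $c>0$. By (S2),

$$\hat M\le M(\mathcal F,\tau),\qquad
\mathbb E\{R[F]_c\}\le\tau+2\xi+c\hat M\quad(F\in\mathcal F,\ c>0).\tag{S3}$$

By Lemma S1 and Sudakov's minoration, $\mathcal F$ contains a $t$-net in empirical $L^2$ with at most $\exp(CD/t^2)$ elements. Let $\mathcal N$ be such a net for $t=\xi$. Partition $\mathcal N$ into cells according to the nearest point of a net for $t=\sqrt\xi$. Using (S2), we have:

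- $\log|\mathcal N|\le CD/\xi^2$, and there are at most $\exp(CD/\xi)$ cells;
- every $F\in\mathcal F$ has some $G\in\mathcal N$ with $\mathbb E|F-G|\le2\xi$;
- $\mathbb E(F-G)^2\le5\xi$ whenever $F$ and $G$ share a cell.

Let $\mathcal H'$ contain one member of $\mathcal H$ for each pattern on the sample. Let $\Psi$ be the set of functions $\psi(x,s)$ with $\psi(\cdot,0)=0$ and $\psi(\cdot,s)\in\mathcal H'\cup-\mathcal H'$ for each non-zero $s\in V$. Then $\log|\Psi|\le CD/\xi$. From now on we condition on the first sample.

**Step 2: sequential tests.** We process the second sample $(x_t,r_t)_{t\le m}$ in order. Step 3 will choose a value $s_t\in V$ before using $r_t$. Put $z_t=r_t-s_t\in[-1,1]$.

Exponential weights on $N$ experts, with gains in an interval of length $b$, has regret at most $b\sqrt{m\log N/2}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Applied to $\Psi$, it gives $\psi_t\in\mathrm{conv}\,\Psi$, determined by the past, with

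$$\sum_tz_t(\psi-\psi_t)(x_t,s_t)\le\xi m\qquad(\psi\in\Psi).\tag{S4}$$

For $\mathcal N$ we use two levels. Within a cell $Q$, weight $F$ in proportion to $\exp\{\frac12\sum_{u<t}z_uF(x_u)\}$. Let $F_t^Q$ be the weighted mean function, and $v_t^Q\in[0,1]$ the weighted variance of $F(x_t)$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, the weighted mean of $\exp\{\frac12z_t(F-F_t^Q)(x_t)\}$ is at most $\exp(v_t^Q/4)$. Multiplying over $t$ gives

$$\sum_tz_t(F-F_t^Q)(x_t)\le2\log|Q|+\tfrac12\sum_tv_t^Q\qquad(F\in Q).$$

Given the past, $v_t^Q$ has mean at most $5\xi/2$. By Azuma's inequality and a union bound, $\sum_tv_t^Q\le4\xi m$ for every cell, with high probability. The right side above is then at most $3\xi m$.

Now run exponential weights over the cells, with gains $z_tF_t^Q(x_t)$. Its regret is at most $\xi m$. The resulting mixtures $F_t$ are determined by the past, lie in $\mathcal F$ by convexity, and satisfy

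$$\sum_tz_t(F-F_t)(x_t)\le4\xi m\qquad(F\in\mathcal N).\tag{S5}$$

**Step 3: sequential scores.** Run exponential weights on three experts with gains

$$g_{t1}=z_tF_t(x_t)-\tau-2\xi,\qquad g_{t2}=z_t\psi_t(x_t,s_t),\qquad g_{t3}=|s_t|-\hat M.$$

These lie in $[-3,1]$. Let $\lambda_{t1},\lambda_{t2},\lambda_{t3}>0$ be the weights, summing to one. For each $x$, let $\pi_t(\cdot\mid x)$ be the distribution from Lemma S2 for

$$\Gamma(s)=\lambda_{t1}F_t(x)+\lambda_{t2}\psi_t(x,s),\qquad\lambda=\lambda_{t3}.$$

Draw $s_t$ from $\pi_t(\cdot\mid x_t)$.

As $\psi_t(x,0)=0$, we have $[\Gamma(0)]_\lambda=\lambda_{t1}[F_t(x)]_c$ with $c=\lambda_{t3}/\lambda_{t1}$. Lemma S2 and (S3) give

$$\mathbb E\Big\{\sum_i\lambda_{ti}g_{ti}\,\Big|\,\text{past}\Big\}
\le\lambda_{t1}\big(\mathbb E\{R[F_t]_c\}-\tau-2\xi-c\hat M\big)+\xi\le\xi.$$

By Azuma's inequality, $\sum_{t,i}\lambda_{ti}g_{ti}\le2\xi m$ with high probability. The regret is at most $\xi m$, so $\sum_tg_{ti}\le3\xi m$ for each $i$. With (S4) and (S5), for all $F\in\mathcal N$ and $\psi\in\Psi$,

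$$\frac1m\sum_tz_tF(x_t)\le\tau+9\xi,\qquad
\frac1m\sum_tz_t\psi(x_t,s_t)\le4\xi,\qquad
\frac1m\sum_t|s_t|\le\hat M+3\xi.\tag{S6}$$

**Step 4: passing to the population.** Draw $S$ from $\pi(\cdot\mid X)$, where $\pi=m^{-1}\sum_t\pi_t$. Each average in (S6) differs from its population value under $\pi$ by an average of martingale differences.

Fix a representative $F^Q$ of each cell. The functions $(r-s)F^Q(x)$, $(r-s)\psi(x,s)$ and $|s|$ are bounded by one, and there are at most $\exp(CD/\xi)$ of them. By Azuma's inequality, each has deviation above $\xi$ with probability at most $2e^{-\xi^2m/2}$.

For $F\in Q$, the function $(r-s)(F-F^Q)(x)$ gives martingale differences bounded by $4$, with conditional variance at most $5\xi$. By Freedman's (1975) inequality, its deviation exceeds $\xi$ with probability at most $2e^{-\xi m/13}$. There are at most $\exp(CD/\xi^2)$ such functions.

By (S1), both union bounds succeed. Thus (S6) holds in the population with $2\xi$ added to each right side.

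**Step 5: removing randomisation.** This step is used only if $X$ has no atoms. Fix a Borel injection of $\mathbb R^p$ into $[0,1]$. The images of the first sample cut $[0,1]$ into $m+1$ intervals. With high probability each has mass at most $\omega=C\ell/m$, since this fails with probability at most $(m+1)(1-\omega)^m$.

Draw one independent uniform seed for each interval and keep it fixed. Let $S(x)$ be the quantile of $\pi(\cdot\mid x)$ at the seed of the interval containing the image of $x$.

Each population value in step 4 is now a sum of independent terms, one per interval, and its mean is the value under $\pi$. For the functions bounded by one, each term is bounded by the mass of its interval. For the differences $F-F^Q$, each centred term is bounded by $4\omega$, and by Cauchy–Schwarz the variances sum to at most $5\xi\omega$.

Hoeffding's and Bernstein's inequalities therefore give the tail bounds of step 4 with $1/\omega$ in place of $m$. Condition (S1) still suffices, and we lose a further $2\xi$.

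**Conclusion.** In either case, for all $F\in\mathcal N$ and $\psi\in\Psi$,

$$\mathbb E\{(R-S)F\}\le\tau+13\xi,\qquad
\mathbb E\{(R-S)\psi(X,S)\}\le8\xi,\qquad
\mathbb E|S|\le\hat M+7\xi.$$

Passing from $\mathcal N$ to $\mathcal F$ costs $2\xi$, which proves (i). The bound on $\hat M$ in (S3) proves (ii). Maximising over $\Psi$ chooses a sign and a member of $\mathcal H'$ separately for each $s\neq0$. Passing from $\mathcal H'$ to $\mathcal H$ costs at most $(2/\xi)\xi^2=2\xi$, which proves (iii). ∎

### S1.2 Theorem 1 (oscillation)

*Proof.* Choose an even integer $k$ large enough that $\nu=2/(k-4)$ satisfies $0<\nu\le1/10$ and $4\nu/(1-\nu)\le\theta$. Put $b=1/(2k)$. Indices are taken modulo $2k$.

Let $\chi(j)=1$ for $0\le j<k$, and $\chi(j)=-1$ otherwise. Let $w_j=1-3\nu$ if $(j\bmod k)<k/2$, and $w_j=1-\nu$ otherwise. Define

$$\phi(0)=(1-2\nu)/4,\qquad\phi(j+1)=\phi(j)-b\,w_j\chi(j).$$

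Since $b\sum_{j<k}w_j=2\phi(0)$, we have $\phi(j+k)=-\phi(j)$. So $\phi$ is well defined modulo $2k$, and $|\phi|\le\phi(0)$. Moreover,

$$\frac1k\sum_{j<k}\phi(j)=\frac bk\sum_{j<k}w_j\Big(j+1-\frac k2\Big)=b\Big(\frac{1-2\nu}2+\frac{\nu k}4\Big)=b.\tag{S7}$$

Let $J$ be uniform on $\mathbb Z_{2k}$, and let $u_i$, $i\in\mathbb Z_{2k}$, be fair signs independent of each other and of $J$. The covariates are the $u_i$ and $v_i=u_i\chi(J+i)$. Together they determine $J$.

Let $P_0=\frac12+\phi(J)+\nu bu_0$. Define $a_e^*$ by

$$1-a_e^*=\frac{1-w_{J+e}+\nu\chi(J+e)u_{e+1}}{1+\nu\chi(J+e)u_e}\in\Big[0,\frac{4\nu}{1-\nu}\Big].$$

Agents respond to any score by truncating $P_e-a_e^*S_e$ to $[0,1]$. This satisfies Assumptions 1 and 2 with $\gamma=1-\theta$.

We claim that under population trees

$$P_e=\tfrac12+\phi(J+e)+\nu bu_e.\tag{S8}$$

Suppose this holds at $e$. Given $(J,u_e)$, each covariate other than $u_e$ and $v_e$ is a fair sign. No such covariate gives a useful split at a node defined by $u_e$ and $v_e$.

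At the root, $v_e$ is uncorrelated with $P_e$, so the tree splits on $u_e$. In each child, $v_e$ reveals $\chi(J+e)$, which is useful by (S7). The tree splits on $v_e$ and stops, giving

$$S_e=b\chi(J+e)+\nu bu_e.$$

Substitution shows that $P_e-a_e^*S_e$ equals the right side of (S8) at $e+1$. This lies in $[1/4,3/4]$, so no truncation occurs. The claim follows, and $a_e=a_e^*$.

Within each leaf, the residual has mean zero and is uncorrelated with every covariate. Hence $\mathrm{MC}_e=0$. By (S8), $I_e=\nu b/2$, attained by the subgroup $\{u_e=1\}$. Finally, $\phi(J+e)$ takes both values $\pm\phi(0)$ in each period, and $\phi(0)-\nu b>1/6$. ∎

### S1.3 Theorem 2 (convergence)

*Proof.* Given earlier epochs, the data of epoch $e$ are independent draws from a fixed law. So with probability at least $1-\delta$, properties (i)–(iii) of Proposition 1 hold in all $T$ epochs. We work on this event.

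For $e\le T$, let $M_e$ be $M(\mathcal F_{T-e},\tau_e)$ computed for $(X,Y_e)$. Taking $F=\pm h$ and $c=1$ in (1) gives

$$I_e\le\tau_e+M_e.\tag{S9}$$

**Part (a).** By (iii), the non-zero levels contribute at most $\zeta$ to $\mathrm{MC}_e$. For the zero level, (i) and (iii) give

$$|\mathbb E\{hR_e;\,S_e=0\}|\le|\mathbb E\{h(R_e-S_e)\}|+\zeta\le\tau_e+2\zeta.$$

Thus $\mathrm{MC}_e\le\epsilon/2+(e+3)\zeta\le\epsilon$.

**The recursion.** Let $F\in\mathcal F_{T-e-1}$ and $c>0$. The function $[F]_c$ belongs to $\mathcal F_{T-e}$ and is bounded by $c$. By Assumption 1 and (i),

$$\begin{aligned}
\mathbb E\{R_{e+1}[F]_c\}&=\mathbb E\{(R_e-S_e)[F]_c\}+\mathbb E\{(1-a_e)S_e[F]_c\}\\
&\le\tau_{e+1}+c\,\mathbb E|(1-a_e)S_e|.
\end{aligned}$$

Together with (ii), this gives

$$M_{e+1}\le\mathbb E|(1-a_e)S_e|,\qquad\mathbb E|S_e|\le M_e+\zeta.\tag{S10}$$

Also, (iii) with $h=1$ gives

$$\mathbb E\{(P_e-\rho_{eq})S_e\}=\mathbb ES_e^2+\mathbb E\{(R_e-S_e)S_e\}\ge-\zeta.\tag{S11}$$

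**Part (b).** If $S_e>0$, then $\gamma P_e\le a_e\le2-\gamma P_e$, so $|1-a_e|\le1-\gamma P_e$. Similarly, $|1-a_e|\le1-\gamma(1-P_e)$ if $S_e<0$.

Writing $S^+$ and $S^-$ for positive and negative parts, we have the identity

$$P_eS_e^++(1-P_e)S_e^-=\rho_{eq}S_e^++(1-\rho_{eq})S_e^-+(P_e-\rho_{eq})S_e.$$

By (S11), its expectation is at least $\underline\rho\,\mathbb E|S_e|-\zeta$. Hence (S10) gives

$$M_{e+1}\le(1-\kappa)\mathbb E|S_e|+\gamma\zeta\le(1-\kappa)M_e+2\zeta.\tag{S12}$$

So $M_e\le(1-\kappa)^e+2e\zeta$. By (S9),

$$I_e\le\epsilon/2+3e\zeta+(1-\kappa)^e\le\epsilon+(1-\kappa)^e.$$

**Part (c).** Put $\Delta_e=\mathbb E|P_{e+1}-P_e|=\mathbb E|a_eS_e|$. By convexity, $|1-a|\le1-a(2-\bar a)/\bar a$ on $[0,\bar a]$. Thus (S10) gives

$$M_{e+1}\le M_e+\zeta-\frac{2-\bar a}{\bar a}\,\Delta_e.\tag{S13}$$

For any $p^*$ admissible in the definition of $\mathrm{OPT}$, any $F\in\mathcal F_T$ and any $c>0$,

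$$\mathbb E\{R_0[F]_c\}\le\epsilon/2+c\,\mathbb E|P_0-p^*(X)|.$$

So $M_0\le\mathrm{OPT}$. Sum (S13) over $e<T$, and use $M_T\ge0$ and $T\zeta\le\epsilon$. ∎

### S1.4 Theorem 3 (number of scores)

*Proof.* Let $X$ be constant and $P_0=2\rho_{eq}$. Let $a_e$ equal its lower bound in Assumption 2. Put $y_e=\mathbb EP_e-\rho_{eq}$, so that $I_e\ge y_e$.

The score $S_e$ is independent of $P_e$, so $\mathrm{MC}_e=\mathbb E|S_e-y_e|$. If this is at most $\epsilon$ and $y_e\ge0$, then $\mathbb ES_e^+\le y_e+\epsilon$. Therefore

$$y_{e+1}\ge\varphi(y_e),\qquad\text{where }\varphi(y)=y-\gamma(\rho_{eq}+y)(y+\epsilon).$$

The function $\varphi$ is increasing on $[0,1]$ because $\gamma\le1/4$. For $0\le y\le\rho_{eq}$, it satisfies $\varphi(y)+\epsilon\ge(1-2\kappa)(y+\epsilon)$.

By induction, $y_e\ge\rho_{eq}(1-2\kappa)^e-\epsilon$ for as long as the right side is non-negative. Thereafter the claim is trivial. ∎

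### S1.5 Theorem 4 (general link)

*Proof.* We work on the event of section S1.3, where conclusions (a) and (c) have already been proved. We show that, while $M_e$ fails to decrease, successive scores must push each patient in mostly the same direction. Calibration then limits how long this can last.

Put $N_e=M_e+(T-e)\zeta$. By (S10), and (S13) with $\bar a=2-\gamma$,

$$N_{e+1}\le N_e-\tfrac\gamma2\Delta_e,\qquad\mathbb E|S_e|\le N_e\qquad(e<T).\tag{S14}$$

Also $M_e\le N_e\le M_e+\epsilon\le2$. Define

$$Z_e=q(P_e)-q(\rho_{eq}),\qquad B=\max_\pm|q(\rho_{eq}\pm\underline\rho/2)-q(\rho_{eq})|,$$

$$\eta_1=\frac{\gamma\underline\rho}{32L},\qquad\eta=\frac{\gamma\eta_1}5,\qquad A_k=\mathbb E|Z_0|+B+L+L\sum_{i<k}N_i.$$

Assumption 3 gives $\mathbb E|Z_k|+B+L\le A_k$.

**Claim.** If $k\le l\le T$, $N_l\ge(1-\eta)N_k$ and $N_k\ge\epsilon/\eta$, then

$$(l-k)N_k\le8A_k/(\gamma\underline\rho).\tag{S15}$$

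*A common direction.* We have $M_l\ge N_l-\epsilon\ge(1-2\eta)N_k$. By minimality in (1), there are $F\in\mathcal F_{T-l}$ and $c>0$ such that $G=[F]_c/c$ satisfies

$$\mathbb E\{R_lG\}>\tau_l/c+(1-3\eta)N_k.$$

Let $k\le i<l$. Since $[F]_c\in\mathcal F_{T-i}$, property (i) gives $\mathbb E\{(R_i-S_i)G\}\le\tau_l/c$. Since $|G|\le1$, (S14) gives

$$|\mathbb E\{R_lG\}-\mathbb E\{R_iG\}|\le\sum_{j=i}^{l-1}\Delta_j\le2\eta N_k/\gamma.$$

Combining these three bounds, $\mathbb E\{S_iG\}\ge(1-\eta_1)N_k$.

Let $\sigma\in\{\pm1\}$ be the sign of $G(X)$, taking $\sigma=1$ at zero. It does not depend on $i$. We have $S_iG\le(\sigma S_i)^+$ and $\mathbb E|S_i|\le N_k$. Hence

$$\mathbb E|S_i|\ge(1-\eta_1)N_k,\qquad\mathbb E(\sigma S_i)^-\le\eta_1N_k.\tag{S16}$$

*Use of calibration.* Let $W_i$ be the event that $\mathrm{sign}(S_i)(P_i-\rho_{eq})>-\underline\rho/2$. Pointwise,

$$(P_i-\rho_{eq})S_i\le2|S_i|1_{W_i}-\tfrac12\underline\rho\,|S_i|.$$

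So (S11) gives $\mathbb E\{|S_i|;W_i\}\ge\frac14\underline\rho\,\mathbb E|S_i|-\zeta$.

On $W_i\cap\{\sigma S_i>0\}$ we have $\sigma Z_i>-B$. Using (S16) and $\zeta\le\epsilon\le\eta_1N_k$, we obtain

$$\mathbb E\{(\sigma S_i)^+;\ \sigma Z_i>-B\}\ge(\underline\rho/4-3\eta_1)N_k.$$

*A decreasing quantity.* Put $U_i=(\sigma Z_i+B+L)^+$. When $\sigma S_i>0$ it does not increase, and if also $\sigma Z_i>-B$ it falls by at least $\gamma\sigma S_i$. When $\sigma S_i\le0$ it rises by at most $L|S_i|$. As $\gamma\le L$,

$$\mathbb EU_i-\mathbb EU_{i+1}\ge(\gamma\underline\rho/4-4L\eta_1)N_k=\gamma\underline\rho N_k/8.$$

Sum over $k\le i<l$, and use $\mathbb EU_k\le A_k$ and $U_l\geq0$. This proves the claim.

**Counting blocks.** Fix $e\le T$ with $N_e\ge\epsilon/\eta$. Divide $\{0,\dots,e\}$, from the left, into maximal blocks $[k,l]$ with $N_l\ge(1-\eta)N_k$. From the start of one block to the start of the next, $N$ is multiplied by less than $1-\eta$. So there are at most $1+\eta^{-1}\log(2/N_e)$ blocks.

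On each block, (S15), $N_k\le2$ and $A_k\ge L$ give

$$A_{l+1}\le A_k+L(l-k+1)N_k\le\Lambda A_k,\qquad\text{where }\Lambda=3+\frac{8L}{\gamma\underline\rho}.$$

Since $N_i$ is non-increasing,

$$L(e+1)N_e\le A_{e+1}\le\Lambda A_0\,(2/N_e)^{\eta^{-1}\log\Lambda}.$$

Thus $N_e\le K'(e+1)^{-\beta}$, where $\beta=(1+\eta^{-1}\log\Lambda)^{-1}$ and $K'$ depends only on the stated quantities.

For every other $e\le T$ we have $N_e<\epsilon/\eta$. By (S9), $I_e\le\epsilon+N_e$, which gives the result. ∎

### S1.6 Theorem 5 (drift)

*Proof.* Define $M_e$ using the law of $(X,Y_e)$ in epoch $e$. Proposition 1 holds for any law, so (S9), (S11) and the proof of Theorem 2(a) are unchanged.

The calculation preceding (S10) now applies to $Y_e^+$. The function $(y-\rho_{eq})[F(x)]_c$ is bounded by $c$, so passing to the law of epoch $e+1$ changes its expectation by at most $2c\alpha_e$. Hence (S12) becomes

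$$M_{e+1}\le(1-\kappa)M_e+2\zeta+2\alpha_e.$$

Iterating and applying (S9) completes the proof. ∎
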